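# The Limits of Stability for Higher-Order Adjacent Derivatives of Weak Perturbation Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite dimensional parametrized vector optimization problems with at least two objectives. The feasible set map is assumed to be Lipschitz, and minicomplete with respect to a solid cone interior to the ordering cone. For every order $m\ge2$ and every nonzero first parameter direction, we characterize the pairs formed by the adjacent derivatives of the feasible set map and of the weak perturbation map, provided the latter derivative has nonempty graph. The sets on which the latter derivative fails to be lower semicontinuous are exactly the meagre $F_\sigma$ sets invariant along that direction. Each such set occurs for a $C^\infty$ problem and, when $m=2$, for a convex problem. With two or more parameters, our examples disprove two semicontinuity theorems of Sun and Li. If the adjacent and contingent derivatives of the feasible set map agree, the derivative of the weak perturbation map is Lipschitz, and we find the optimal constant.

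## 1. Introduction

A parametrized vector optimization problem is described in the objective space by a feasible set map $F$. Its optimal values form the weak perturbation map $S(u)=\operatorname{WMin}_KF(u)$. Sensitivity analysis seeks derivatives of $S$, while stability analysis seeks continuity properties. The two subjects meet in the question of whether a derivative of $S$ depends continuously on its argument.

There is a large literature on derivative formulas. In [1], Tanino compared the contingent derivatives of the feasible set map and the perturbation map. In [2], Kuk et al. also treated the weak perturbation map. Second-order contingent derivatives were studied by Wang and Li [3], and higher-order adjacent derivatives by Tung [4]. In [5], Luc et al. obtained semi-derivatives of the efficient value map under uniform efficiency. Second-order results of this kind are reviewed and extended by Bao and Cao [6]. These works give sufficient conditions for a formula to hold.

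Concerning continuity, Bednarczuk [7, 8] derived Hölder and Lipschitz estimates for minimal points from quantitative domination properties. In [9], Sun and Li studied the $m$th-order adjacent derivative $D^{b(m)}S$. Their main hypotheses are that $F$ is Lipschitz and that $F\subseteq S+\widetilde K$ for a closed convex cone $\widetilde K\subseteq\operatorname{int}K\cup\{0\}$. Under further domination and compactness conditions, they asserted that $D^{b(m)}S=\operatorname{WMin}_KD^{b(m)}F$ and that this map is upper and lower semicontinuous [9, Lemma 4.3, Theorems 4.7 and 4.9].

We know of no earlier work that determines which derivatives actually occur under these two main hypotheses. We determine them here in finite dimensions, for $m\ge 2$, at least two objectives, a solid cone $\widetilde K$ and a first direction $u_1\neq0$.

* Theorem 4.3 characterizes the pairs $(D^{b(m)}F,D^{b(m)}S)$ in which $D^{b(m)}S$ has nonempty graph. With two or more parameters, it follows that all three assertions just quoted are false.
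* Theorem 4.6 shows that the possible sets of failure of lower semicontinuity are exactly the meagre $F_\sigma$ sets invariant along $u_1$. With two or more parameters, failure can occur almost everywhere.
* Theorems 5.1 and 5.2 realize every such set by a $C^\infty$ problem and, if the directions after the first vanish, by a convex problem. These problems satisfy all the hypotheses of [9, Theorem 4.9].
* Theorem 4.7 shows that $D^{b(m)}S$ is Lipschitz if the adjacent and contingent derivatives of $F$ agree. In a Euclidean objective space, the optimal ratio of its Lipschitz constant to that of $F$ is $1/\sin(\theta/2)$, where $\theta$ is the angle between $\widetilde K$ and $\partial K$.

Section 2 fixes the definitions. Section 3 constructs Lipschitz maps with prescribed adjacent derivatives. Section 4 proves the characterization and the continuity results, and Section 5 treats smooth and convex problems.

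## 2. Preliminaries

Let $U$ and $Y$ be finite dimensional normed spaces with $\dim Y\geq2$. Let $K\subseteq Y$ be a pointed closed convex cone with nonempty interior. Let $\widetilde K\subseteq\operatorname{int}K\cup\{0\}$ be a closed convex cone that is solid, that is, has nonempty interior. We write $d(y,Q)$ for the distance from $y$ to $Q$, with $d(y,\emptyset)=\infty$.

**Definition 2.1** (see [9]). A point $y\in Q\subseteq Y$ belongs to $\operatorname{Min}_KQ$ if $Q\cap(y-K)=\{y\}$, and to $\operatorname{WMin}_KQ$ if $Q\cap(y-\operatorname{int}K)=\emptyset$. The set $Q$ has the *weak domination property* if $Q\subseteq\operatorname{WMin}_KQ+(\operatorname{int}K\cup\{0\})$.

**Definition 2.2** (see [9, 10]). A map $F:U\rightrightarrows Y$ is

(i) *l.s.c.* at $x$ if $d(y,F(x'))\to0$ as $x'\to x$, for every $y\in F(x)$;

(ii) *u.s.c.* at $x$ if every neighborhood of $F(x)$ contains $F(x')$ for all $x'$ near $x$;

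(iii) *$M$-Lipschitz* on a set if $F(x)\subseteq F(x')+M\|x-x'\|B_Y$ for all $x,x'$ in that set, where $B_Y$ is the closed unit ball;

(iv) *uniformly compact* near $x$ if the image of some neighborhood of $x$ is compact.

Fix an integer $m\ge2$, a point $(\bar x,\bar y)\in U\times Y$, and directions $(u_i,v_i)\in U\times Y$ for $1\le i\le m-1$, **with $u_1\ne0$**. Put
$$\alpha(h)=\bar x+\sum_{i=1}^{m-1}h^iu_i,\qquad \beta(h)=\bar y+\sum_{i=1}^{m-1}h^iv_i,\qquad F_h(x)=\frac{F(\alpha(h)+h^mx)-\beta(h)}{h^m}.$$
We omit the base point and the directions from the notation for derivatives.

**Definition 2.3** (see [10]). We write $y\in D^{b(m)}F(x)$ if, for every sequence $h_n\to0^+$, there are $(x_n,y_n)\to(x,y)$ with $y_n\in F_{h_n}(x_n)$ for large $n$. This defines the *$m$th-order adjacent derivative*. Replacing "every sequence" by "some sequence" defines the *contingent derivative* $D^{(m)}F$. Both derivatives have closed graphs.

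Let $S(u)=\operatorname{WMin}_KF(u)$. The hypotheses of [9, Theorem 4.9] are the following, except that we impose (H1) and (H4) at every point.

* **(H1)** Every value of $D^{b(m)}(F+\widetilde K)$ has the weak domination property.
* **(H2)** $F$ is Lipschitz near $\bar x$.
* **(H3)** $\bar y\in S(\bar x)$, and $F(u)\subseteq S(u)+\widetilde K$ for $u$ near $\bar x$ ($\widetilde K$-*minicompleteness*).
* **(H4)** $D^{b(m)}F$ is uniformly compact near every point.

Choose $e\in\operatorname{int}\widetilde K$ and a linear functional $\ell$ that is positive on $K\setminus\{0\}$ and satisfies $\ell(e)=1$. Put $Z=\ker\ell$, so that each $y\in Y$ is uniquely of the form $z+re$ with $z\in Z$ and $r\in\mathbb R$. We use the scalarizing function
$$\varphi(y)=\max\{r:y-re\in K\}$$
(see [11]). It is Lipschitz, positively homogeneous and superadditive, and $\varphi(y+re)=\varphi(y)+r$. Moreover, $K=\{\varphi\ge0\}$ and $\operatorname{int}K=\{\varphi>0\}$.

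Since $\varphi<0$ on $Z\setminus\{0\}$, we can fix $z_0\in Z$ with $\varphi(\pm z_0)\le-1$. The *curve* of a real function $\phi$ on an interval $I$ is the set $\{az_0+\phi(a)e:a\in I\}$.

**Lemma 2.4.** (i) *Suppose that $\Sigma\subseteq Q\subseteq\Sigma+\widetilde K$ and that $\varphi(y-y')\le0$ for all $y,y'\in\Sigma$. Then $\operatorname{WMin}_KQ=\Sigma$. The inequality holds whenever $\Sigma$ is the curve of a $1$-Lipschitz function.*

(ii) *A closed set $Q$ on which $\ell$ is bounded below has the weak domination property.*

*Proof.* (i) Points of $Q\setminus\Sigma$ lie in $\Sigma+\operatorname{int}K$, so they are not weakly minimal. By the inequality, no point of $\Sigma$ lies in $Q+\operatorname{int}K=\Sigma+\operatorname{int}K$. The last assertion follows from $\varphi(az_0+re)\le r-|a|$.

(ii) Let $y,y'\in Q$ with $y-y'\in\operatorname{int}K$. The set $Q\cap(y'-K)$ is compact. A minimizer $y''$ of $\ell$ on this set is minimal in $Q$, and $y-y''\in\operatorname{int}K$. □

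## 3. Higher-Order Adjacent Derivatives of Lipschitz Set-Valued Maps

We begin with three standard facts and include their short proofs.

**Proposition 3.1.** *Let $F$ be $M$-Lipschitz near $\bar x$, with $\bar y\in F(\bar x)$.*

(i) *We have $y\in D^{b(m)}F(x)$ if and only if $\lim_{h\to0^+}d(y,F_h(x))=0$. The same holds for $D^{(m)}F$ with $\liminf$ in place of $\lim$.*

(ii) *$D^{(m)}F$ is $M$-Lipschitz on $U$.*

(iii) *The graphs of both derivatives are invariant under translation by $\mathbb R(u_1,v_1)$.*

*Proof.* On any given bounded set, $F_h$ is $M$-Lipschitz for small $h$. Hence we may take $x_n=x$ in Definition 2.3, which proves (i).

For (ii), let $y_n\in F_{h_n}(x)$ tend to $y$. Choose $y_n'\in F_{h_n}(x')$ with $\|y_n-y_n'\|\le M\|x-x'\|$, and take a cluster point of $(y_n')$.

For (iii), fix $s\in\mathbb R$. The substitution $h'=h+sh^m$ is an increasing homeomorphism near $0$. It gives
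$$\alpha(h')+h'^mx=\alpha(h)+h^m(x+su_1)+o(h^m),$$
and likewise for $\beta$. Therefore
$$d(y+sv_1,F_h(x+su_1))=(h'/h)^m\,d(y,F_{h'}(x))+o(1),$$
and (i) applies. □

Fix a subspace $W$ with $U=\mathbb Ru_1\oplus W$. By (iii), the derivatives of a Lipschitz map are determined by their restrictions to $W$. By the inverse function theorem, the equation $u=\alpha(t)+w$ defines analytic coordinates $(t,w)\in\mathbb R\times W$ near $\bar x$. All our examples have the form
$$F(\alpha(t)+w)=\beta(t)+A(t,w)\tag{3.1}$$
near $\bar x$, where $A$ is Lipschitz near $(0,0)$. Then $F$ satisfies (H2), and $F_h(w)=h^{-m}A(h,h^mw)$ for $w\in W$ and small $h$.

**Remark 3.2.** Assume (H2) and (H3). Suppose that, for each $w\in W$, the functional $\ell$ is bounded below on $F_h(w)$ uniformly for small $h$. Then (H1) holds, by Lemma 2.4(ii) and Proposition 3.1 applied to $F+\widetilde K$. Also, (H4) holds if $D^{b(m)}F$ maps bounded subsets of $W$ to bounded sets, because its graph is closed and invariant.

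The next proposition is the main construction. We start from an epigraph and remove slits that sweep across it as $h\to0$. The slits close up exactly on a prescribed set.

**Proposition 3.3.** *Let $\gamma:W\times Z\to\mathbb R$ be Lipschitz and satisfy*
$$\gamma(w,z)-\gamma(w,z')+\varphi(z-z')\le0\qquad(w\in W,\ z,z'\in Z).\tag{3.2}$$
*Let $G:W\rightrightarrows Y$ have a closed graph, and suppose that $r\ge\gamma(w,z)$ whenever $z+re\in G(w)$. Then there is a compact-valued map $F$ satisfying* (H2) *and* (H3) *such that, for all $w\in W$,*
$$D^{b(m)}F(w)=G(w),\qquad D^{b(m)}S(w)=\{z+re\in G(w):r=\gamma(w,z)\}.$$
*If $\gamma$ is bounded below, then $F$ also satisfies* (H1).

*Proof.* Choose coordinates $z=(z_1,\dots,z_{\dim Y-1})$ on $Z$ and put $|z|=\max_i|z_i|$. For $\xi=(w,z,r)$ let $\|\xi\|=\max\{\|w\|,|z|,|r|\}$. Define
$$\Theta(\xi)=z+(\gamma(w,z)+r)e,\qquad P=\{\xi:r\ge0,\ \Theta(\xi)\in G(w)\},\qquad\rho(\xi)=\min\{1,d(\xi,P)\}.$$
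The set $P$ is closed. Let $c\in(0,1/4]$ be a constant, to be fixed in Step 3. On the convex set
$$\Omega=\{(t,\xi):0<t\le1,\ \|\xi\|\le t,\ r\ge0\}$$
put $\Theta_t(\xi)=t^m\Theta(t^{-m}\xi)$ and
$$\psi(t,\xi)=t^m\,d(t^{-m}z_1-\log t,\mathbb Z)-c\min\{t^m\rho(t^{-m}\xi),\ t-|z|\}.\tag{3.3}$$
For $0<t\le1$ and $\|w\|\le t$, let
$$A(t,w)=\{\Theta_t(w,z,r):|z|\le t,\ 0\le r\le t,\ \psi(t,w,z,r)\ge0\}.$$
Let $\Sigma(t,w)$ be the subset obtained with $r=0$. Both sets are compact. They are nonempty because $\psi\ge0$ when $|z|=t$.

*Step 1: an error bound.* Let $(t,w,z,r)\in\Omega$ and $\psi(t,w,z,r)\ge-\varepsilon$, where $\varepsilon\ge0$. We claim that there is $z'$ with
$$|z'|\le t,\qquad|z'-z|\le2\varepsilon,\qquad\psi(t,w,z',r)\ge0.\tag{3.4}$$
We may assume $\psi(t,w,z,r)<0$. Wherever $\psi<0$, we have $|z|<t$, and the first term of (3.3) is less than $t^m/4$. Move $z_1$ in a direction in which that term increases. As long as $\psi<0$, the point stays in $\Omega$, the first term grows at unit rate, and the second term changes at rate at most $c$. So $\psi$ reaches $0$ within distance $\varepsilon/(1-c)\le2\varepsilon$.

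*Step 2: the Lipschitz property.* If $q$ is $L$-Lipschitz, then $t^mq(t^{-m}\xi)$ is $L$-Lipschitz in $\xi$. Its rate of change in $t$ is at most
$$mt^{m-1}\|q(0)\|+2mL\|\xi\|/t,$$
which is bounded on $\Omega$. The shift by $\log t$ in (3.3) adds at most $t^{m-1}$ to this rate. Thus $\psi$ and $\Theta_t(\xi)$ are Lipschitz in $(t,\xi)$ on $\Omega$.

Let $(z,r)$ give a point of $A(t,w)$, and let $(t',w')$ be another admissible parameter. Multiplying $(z,r)$ by $t'/t$ moves it by at most $|t-t'|$. This produces a point of $\Omega$ over $(t',w')$ at which $\psi\ge-C(|t-t'|+\|w-w'\|)$, for a fixed constant $C$. Applying (3.4) shows that $A$ is Lipschitz.

All points of $A(t,w)$ have norm $O(t)$, so $A$ remains Lipschitz when we set $A(0,0)=\Sigma(0,0)=\{0\}$. Extend $A$ and $\Sigma$ to $\mathbb R\times W$ by composing with a Lipschitz retraction onto the compact convex set $\{\|w\|\le t\le1\}$. Define $F$ by (3.1).

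*Step 3: minicompleteness.* Let $(z,r)$ give a point of $A(t,w)$. Then $\psi(t,w,z,0)\ge-cr$. By (3.4), there is a point $\Theta_t(w,z',0)\in\Sigma(t,w)$ with $|z-z'|\le2cr$. Consequently,
$$\|\Theta_t(w,z,r)-\Theta_t(w,z',0)-re\|\le C'cr,$$
where $C'$ depends only on $\gamma$, $e$ and the norms. Fix $c$ so small that $e+C'cB_Y\subseteq\widetilde K$. Then $A\subseteq\Sigma+\widetilde K$. By (3.2) and Lemma 2.4(i), $\operatorname{WMin}_KA=\Sigma$. This proves (H3).

*Step 4: the derivatives.* Fix $w\in W$. The map $\Theta(w,\cdot,\cdot)$ is a bi-Lipschitz bijection of $Z\times[0,\infty)$ onto a closed set. This set contains $G(w)$, and it contains $F_h(w)$ for small $h$. Since $h^{1-m}\to\infty$, for $(z,r)$ in a given bounded subset of $Z\times[0,\infty)$ and for small $h$ we have
$$\Theta(w,z,r)\in F_h(w)\iff d(z_1-\log h,\mathbb Z)\ge c\rho(w,z,r).$$
If $(w,z,r)\in P$, this condition always holds. If $(w,z,r)\notin P$, it fails on a fixed neighborhood of $(z,r)$ along the sequence $h_n=\exp(z_1-n)$. Hence $D^{b(m)}F(w)=G(w)$.

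The map $\Sigma$ is Lipschitz by Step 2 with $r=0$. The preceding argument with $r=0$ therefore gives the formula for $D^{b(m)}S$. Finally, $\ell\ge\inf\gamma$ on $F_h(w)$, so the last assertion follows from Remark 3.2. □

## 4. Characterization and Continuity of the Derivative of the Weak Perturbation Map

Define
$$\Lambda=\max\{\|y\|:d(y,\widetilde K)\le1,\ d(y,\partial K)\le1\}.\tag{4.1}$$
The closed cones $\widetilde K$ and $\partial K$ meet only at $0$. Hence the set in (4.1) is compact, and $1\le\Lambda<\infty$.

The first lemma follows the pattern of the containment estimates in [7, 8]. Its constant will turn out to be optimal.

**Lemma 4.1.** *If $F$ is $M$-Lipschitz near $\bar x$ and* (H3) *holds, then $S$ is $\Lambda M$-Lipschitz near $\bar x$.*

*Proof.* Let $u,u'$ be near $\bar x$, let $y\in S(u)$, and put $\varepsilon=M\|u-u'\|$. Some point of $F(u')$ lies within $\varepsilon$ of $y$. Write it as $y'+k$ with $y'\in S(u')$ and $k\in\widetilde K$. Choose $y''\in F(u)$ within $\varepsilon$ of $y'$.

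The closed ball of radius $\varepsilon$ about $y-y'$ contains $k\in\widetilde K$. It also contains $y-y''\notin\operatorname{int}K$, so it meets $\partial K$. By (4.1), $\|y-y'\|\le\Lambda\varepsilon$. □

In particular, Proposition 3.1 applies to $S$. The next lemma replaces the formula of [9, Lemma 4.3], and it does not need (H1).

**Lemma 4.2.** *Assume* (H2) *and* (H3), *and suppose that $D^{b(m)}S$ has nonempty graph. Then, for all $x\in U$,*
$$D^{b(m)}S(x)=D^{b(m)}F(x)\cap\operatorname{WMin}_KD^{(m)}F(x).\tag{4.2}$$
*Moreover, there is $L\geq0$ such that*
$$\varphi(y'-y)\le L\|x'-x\|\quad\text{whenever }y'\in D^{b(m)}S(x')\text{ and }y\in D^{(m)}F(x).\tag{4.3}$$

*Proof.* Let $L$ be the product of the Lipschitz constants of $F$ and $\varphi$. Fix $x$ and $x'$. Since $S_h(x')=\operatorname{WMin}_KF_h(x')$, for small $h$ we have
$$\varphi(y'-y)\le L\|x'-x\|\qquad(y'\in S_h(x'),\ y\in F_h(x)).\tag{4.4}$$
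Passing to the limit along a sequence that realizes a given element of $D^{(m)}F(x)$ yields (4.3). Taking $x'=x$ gives the inclusion "$\subseteq$" in (4.2).

Conversely, let $y$ belong to the right-hand side of (4.2), and let $h_n\to0^+$. Choose $y_n\in F_{h_n}(x)$ with $y_n\to y$. By (H3), there are $k_n\in\widetilde K$ with $y_n-k_n\in S_{h_n}(x)$. Fix $(x',y')$ in the graph of $D^{b(m)}S$, and choose $y_n'\in S_{h_n}(x')$ tending to $y'$. By superadditivity and (4.4),
$$\varphi(k_n)+\varphi(y_n'-y_n)\le\varphi\bigl(y_n'-(y_n-k_n)\bigr)\le L\|x'-x\|.$$
On $\widetilde K$, the function $\varphi$ is bounded below by a positive multiple of the norm. Hence $(k_n)$ is bounded.

Every cluster point $k$ of $(k_n)$ satisfies $k\in\widetilde K$ and $y-k\in D^{(m)}F(x)$. The weak minimality of $y$ forces $k=0$. Thus the whole sequence $y_n-k_n$ tends to $y$, and $y\in D^{b(m)}S(x)$. □

**Theorem 4.3.** *Let $G,H:U\rightrightarrows Y$ satisfy $\emptyset\ne\operatorname{Graph}(H)\subseteq\operatorname{Graph}(G)$. There is a map $F$ satisfying* (H2) *and* (H3) *with*
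$$D^{b(m)}F=G,\qquad D^{b(m)}S=H$$
*if and only if the following two conditions hold.*

(a) *$\operatorname{Graph}(G)$ is closed, and both graphs are invariant under translation by $\mathbb R(u_1,v_1)$.*

(b) *For some $L\ge0$, the function on $W\times Y$ defined by*
$$g(w,y)=\sup\{\varphi(y'-y)-L\|w'-w\|:w'\in W,\ y'\in H(w')\}$$
*is zero when $y\in H(w)$ and negative when $y\in G(w)\setminus H(w)$.*

*In that case $F$ can be chosen compact-valued. If $\ell$ is bounded below on $G(W)$, then $F$ can be chosen to satisfy* (H1) *as well.*

*Proof.* Suppose that $F$ exists. Condition (a) follows from Proposition 3.1 and Lemma 4.1. Take $L$ as in (4.3). Then $g(w,\cdot)\le0$ on $D^{(m)}F(w)$, and clearly $g(w,\cdot)\ge0$ on $H(w)$. So $g(w,\cdot)=0$ on $H(w)$.

Let $y\in G(w)\setminus H(w)$. By (4.2), there is $y''\in D^{(m)}F(w)$ with $\varphi(y-y'')>0$. Superadditivity gives
$$g(w,y)+\varphi(y-y'')\le g(w,y'')\le0.$$
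Hence $g(w,y)<0$, which proves (b).

Conversely, assume (a) and (b). The function $g$ is a supremum of functions with a common Lipschitz constant, and it is finite at some point. It is therefore finite and Lipschitz. Let $\gamma$ be its restriction to $W\times Z$. Superadditivity of $\varphi$ gives (3.2).

Since $g(w,z+re)=\gamma(w,z)-r$, condition (b) says that $r\ge\gamma(w,z)$ on $G(w)$, with equality exactly on $H(w)$. If $\ell>-R$ on $G(W)$, we replace $\gamma$ by $\max\{\gamma,-R\}$. This preserves the last property, and it preserves (3.2) because $\varphi\le0$ on $Z$.

Proposition 3.3 now gives a map $F$ with the required derivatives on $W$. By invariance, it has the required derivatives on $U$. □

**Remark 4.4.** If $H$ has a closed graph and $H(W)$ is bounded, then (b) is equivalent to the following two conditions, where $w,w'$ range over $W$:

* for some $L\ge0$, we have $\varphi(y'-y)\le L\|w'-w\|$ whenever $y'\in H(w')$ and $y\in G(w)$;
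* $G(w)\cap(H(w)-K)\subseteq H(w)$.

Both follow at once from (b). Conversely, define $g$ with the constant $L+1$. The supremum is attained, and it is nonpositive for $y\in G(w)$. It is zero exactly when $y'-y\in K$ for some $y'\in H(w)$, that is, when $y\in H(w)$.

**Example 4.5.** In each case below, the maps are given on $W$ and extended to $U$ by invariance.

(i) Let $Q\subseteq Y$ be compact. Let $H$ be any map with nonempty closed graph and values in $\operatorname{Min}_KQ$. Remark 4.4 applies with $G\equiv Q$ and $L=0$. Hence some $F$ satisfying (H1)–(H4) has $D^{b(m)}F\equiv Q$ and $D^{b(m)}S=H$ on $W$.

(ii) In (i), take the segment $Q=[0,z_0]$ and $H\equiv\{0\}$. Then $D^{b(m)}S(w)=\{0\}$, whereas $\operatorname{WMin}_KD^{b(m)}F(w)=[0,z_0]$. This contradicts [9, Lemma 4.3].

(iii) Let $\dim U\ge2$. Take $G=H$, with $H(0)=\{0\}$ and $H(w)=\{0,z_0/\|w\|\}$ for $w\neq0$. The graph is closed, and (b) holds because $\varphi\le0$ on $Z$. The resulting map $F$ satisfies (H1)–(H3), and $D^{b(m)}F(0)$ is compact. Yet neither adjacent derivative is u.s.c. at $0$. This contradicts [9, Proposition 3.10 and Theorem 4.7].

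The difficulty in [9] arises in the proofs of its Propositions 3.5 and 3.10, which pass to a convergent subsequence. The limit may depend on the sequence $(h_n)$. It lies in the contingent derivative, but it need not lie in the adjacent derivative.

For a set-valued map $H$, let $N(H)$ be the set of points at which $H$ is not l.s.c. For closed-graph maps, the meagreness of $N(H)$ is a form of Fort's theorem [12]. We now show that (H1)–(H4) add nothing to this general fact except translation invariance.

**Theorem 4.6.** *For a set $E\subseteq U$, the following are equivalent.*

(a) *$E$ is a meagre $F_\sigma$ set and $E+\mathbb Ru_1=E$.*

(b) *$E=N(D^{b(m)}S)$ for some $F$ satisfying* (H2) *and* (H3).

(c) *$E=N(D^{b(m)}S)$ for some $F$ satisfying* (H1)–(H4) *such that $D^{b(m)}F$ is Lipschitz and all values of $D^{b(m)}S$ are nonempty.*

*Proof.* Clearly (c) implies (b). Assume (b), put $H=D^{b(m)}S$, and let $(y_j)$ be dense in $Y$. Since $H$ has a closed graph, the functions $x\mapsto\min\{1,d(y_j,H(x))\}$ are lower semicontinuous. The map $H$ is l.s.c. at $x$ exactly when all these functions are continuous at $x$. The discontinuity set of a real lower semicontinuous function is a meagre $F_\sigma$ set, and hence so is $E$. Its invariance follows from Proposition 3.1(iii).

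Assume (a). Then $E\cap W$ is an $F_\sigma$ set with empty interior in $W$. Write it as $\bigcup_{n\ge1}E_n$, where each $E_n$ is closed and nowhere dense in $W$. As in the classical construction of functions with prescribed discontinuities, put
$$J(w)=\{0\}\cup\{1/n:w\in E_n\}.\tag{4.5}$$
The graph of $J$ is closed. If $w\notin E$, then $J(w)=\{0\}$, so $J$ is l.s.c. at $w$. If $w\in E_n$, then $w$ is a limit of points outside $E_n$, and $1/n$ is isolated in $\{0,1,1/2,\dots\}$. So $J$ is not l.s.c. at $w$.

Consequently, for every continuous function $\chi:W\times[0,1]\to\mathbb R$, the map
$$H(su_1+w)=sv_1+\{az_0+\chi(w,a)e:a\in J(w)\}\tag{4.6}$$
has nonempty values and satisfies $N(H)=E$. Take $\chi=0$ and apply Example 4.5(i) with $Q=[0,z_0]$. This proves (c). □

If $\dim U\ge2$, we may take $E\cap W$ to be the complement of a dense $G_\delta$ null subset of $W$. The conclusion of [9, Theorem 4.9] then fails at almost every point, although its hypotheses hold at every point. If $\dim U=1$, as in the examples of [9], the only set satisfying (a) is empty.

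Continuity is restored, with a sharp bound, when the two derivatives of $F$ agree. The sensitivity formula in (ii) below is of the familiar kind studied in [2, 4]. The point of the theorem is the constant.

**Theorem 4.7.** *Let $F$ be $M$-Lipschitz near $\bar x$ and satisfy* (H3).

(i) *$D^{(m)}S$ is $\Lambda M$-Lipschitz on $U$.*

(ii) *If $D^{b(m)}F=D^{(m)}F$ and $D^{b(m)}S$ has nonempty graph, then*
$$D^{b(m)}S=D^{(m)}S=\operatorname{WMin}_KD^{b(m)}F.$$
*In particular, $D^{b(m)}S$ is $\Lambda M$-Lipschitz.*

(iii) *If $\dim U\ge2$ and $v_1=0$, then the factor $\Lambda$ in* (i) *and* (ii) *cannot be decreased. This holds for every choice of the norms and of $K,\widetilde K$, even among maps satisfying* (H1)–(H4).

(iv) *If $Y$ is Euclidean, then $\Lambda=1/\sin(\theta/2)$, where $\theta$ is the least angle between a nonzero vector of $\widetilde K$ and a nonzero vector of $\partial K$.*

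*Proof.* Part (i) follows from Lemma 4.1 and Proposition 3.1(ii).

(ii) By (4.2), $D^{b(m)}S=\operatorname{WMin}_KD^{b(m)}F$. Let $y'\in D^{(m)}S(x)$. Then $y'\in D^{(m)}F(x)=D^{b(m)}F(x)$. Applying (4.4) along a sequence that realizes $y'$ gives $\varphi(y'-y)\le0$ for all $y\in D^{b(m)}F(x)$. Thus $y'\in D^{b(m)}S(x)$.

(iii) Let $y$ attain the maximum in (4.1). Choose $k\in\widetilde K$ and $p\in\partial K$ with $\|y-k\|\le1$ and $\|y-p\|\le1$. For $|\sigma|\le\tau$, consider the triangle
$$T(\sigma,\tau)=\sigma y+\operatorname{conv}\{-(\tau+\sigma)p,\ 0,\ (\tau-\sigma)k\}.$$
Since $\varphi(\pm p)\le0$, Lemma 2.4(i) shows that its weakly minimal set is the side $\sigma y+[-(\tau+\sigma)p,0]$. The triangle is contained in this side plus $\widetilde K$.

We claim that $T$ is $1$-Lipschitz in $\sigma$. The first and third vertices move with velocities $y-p$ and $y-k$, which have norm at most $1$. If $\sigma'\ge\sigma$, the middle vertex $\sigma'y$ is within $\sigma'-\sigma$ of the point $\sigma y+(\sigma'-\sigma)k\in T(\sigma,\tau)$. If $\sigma'\le\sigma$, it is within $\sigma-\sigma'$ of the point $\sigma y-(\sigma-\sigma')p\in T(\sigma,\tau)$. The claim follows by convexity. Clearly $T$ is also Lipschitz in $\tau$.

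Choose a linear functional $\lambda$ on $U$ of norm $1$ with $\lambda(u_1)=0$. Define $F$ by (3.1) with $A(t,w)=T(\sigma,\tau)$, where $\tau=|t|^m$ and $\sigma$ is the point of $[-\tau,\tau]$ nearest to $\lambda(w)$. As functions of $u=\alpha(t)+w$, the quantities $\tau$, $\beta(t)$ and $\lambda(w)-\lambda(u)$ are $C^1$ and have zero derivative at $\bar x$. Hence, for every $M>1$, the map $F$ is $M$-Lipschitz near $\bar x$.

The sets $F_h(w)$ are uniformly bounded and independent of small $h$. Thus (H1)–(H4) hold, and the two derivatives of $F$ agree. Choose $x$ with $\|x\|=\lambda(x)=1$. Then
$$y\in D^{b(m)}S(x),\qquad D^{b(m)}S(0)=[-p,0].$$
The convex function $s\mapsto\|y-sp\|$ is no larger at $1$ than at $0$. It is therefore at least $\|y\|$ for $s\le0$. Thus $d(y,[-p,0])=\Lambda$, which proves (iii).

(iv) Let $y$ belong to the set in (4.1), with $\|y\|>1$. Every vector within distance $1$ of $y$ is nonzero and makes an angle of at most $\arcsin(1/\|y\|)$ with $y$. Hence $\theta\le2\arcsin(1/\|y\|)$, that is, $\|y\|\le1/\sin(\theta/2)$. The vector of length $1/\sin(\theta/2)$ that bisects a pair of rays realizing $\theta$ attains this bound. □

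**Corollary 4.8.** *Let $F(u)=f(u,X)$, where $X$ is a compact semialgebraic set and $f$ is real analytic near $\{\bar x\}\times X$. If* (H3) *holds, then $D^{b(m)}S$ is Lipschitz on $U$ or has empty graph.*

*Proof.* Condition (H2) is clear. Measured in a Euclidean norm, the distance $d(y,F_h(x))$ is, for small $h>0$, a function of $h$ definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$. Every such function is monotone on some interval $(0,\varepsilon)$, and so it has a limit in $[0,\infty]$ (see [13]). By Proposition 3.1(i), the two derivatives of $F$ agree. Now apply Theorem 4.7(ii). □

## 5. Discontinuity of the Derivative for Smooth and Convex Problems

In this section, $E$ is a meagre $F_\sigma$ subset of $U$ with $E+\mathbb Ru_1=E$, and $J$ is given by (4.5). We fix an inner product on $W$, with norm $|\cdot|$.

We use the following consequence of Proposition 3.1(i), valid under (H2) and (H3). Suppose that $S_h(w)$ is the curve of a $1$-Lipschitz function $\phi_h$ on an interval $I_h$. Suppose also that the intervals $I_h$ increase to a closed interval $I$ as $h$ decreases to $0$. Then
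$$D^{b(m)}S(w)=\Bigl\{az_0+re:a\in I,\ \lim_{h\to0^+}\phi_h(a)=r\Bigr\}.\tag{5.1}$$

The first theorem shows that analyticity in Corollary 4.8 cannot be weakened to infinite differentiability.

**Theorem 5.1.** *There are a compact convex semialgebraic set $X$ and a map $f$, of class $C^\infty$ near $\{\bar x\}\times X$, such that $F(u)=f(u,X)$ satisfies* (H1)–(H4), *all values of $D^{b(m)}S$ are nonempty, and $N(D^{b(m)}S)=E$.*

*Proof.* Let $B$ be the Euclidean unit ball of $\mathbb R\times W$, with points $b=(b_0,b')$. Put $n(w)=\sqrt{1+|w|^2}$. The function $b_0+\langle b',w\rangle$ has minimum $-n(w)$ on $B$, attained only at $b(w)=-(1,w)/n(w)$.

Every closed subset of a Euclidean space is the zero set of a nonnegative $C^\infty$ function. Choose such a function $\delta(b,a)$ for the closure of $\{(b(w),a):w\in W,\ a\in J(w)\}$. Rescale it so that $|\partial_a\delta|\le1$ on $B\times[0,1]$. Since $w\mapsto b(w)$ is a homeomorphism onto its image and $J$ has a closed graph,
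$$\delta(b(w),a)=0\iff a\in J(w).\tag{5.2}$$

Let $\omega(s)=\frac12s\sin^2(\log s)$ for $s>0$, and let $\omega(0)=0$. This function is $1$-Lipschitz. Put $s(\sigma)=\exp(1-1/\sigma)$ for $\sigma>0$ and $s(\sigma)=0$ otherwise. Both $s(\sigma)$ and $\omega(s(\sigma))$ are $C^\infty$ functions of $\sigma$.

Let $X=B\times[0,1]^2$, and let $A(t,w)$ be the image of $X$ under the map
$$(b,a,\sigma)\mapsto\bigl(t^ma+s(\sigma)\bigr)z_0+\bigl(t^mb_0+\langle b',w\rangle+t^m\delta(b,a)+\omega(s(\sigma))\bigr)e.$$
Then (3.1) defines a map $F$ of the required form, and (H2) holds.

Let $A_0(t,w)$ be the part of $A(t,w)$ obtained with $\sigma=0$. It is a compact union of curves of $1$-Lipschitz functions on the interval with endpoints $0$ and $t^m$. Their pointwise minimum $\phi_0$ is $1$-Lipschitz. The set $A(t,w)$ is the sum of $A_0(t,w)$ and the curve of $\omega$ on $[0,1]$. Its lower boundary is therefore the curve of
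$$\phi(\zeta)=\min\{\phi_0(\zeta')+\omega(s):\zeta'+s=\zeta\},$$
where $\zeta'$ and $s$ range over their respective intervals. Any change of $\zeta$ within the sum of these intervals splits into changes of $\zeta'$ and $s$ of the same sign. So $\phi$ is $1$-Lipschitz. By Lemma 2.4(i), its curve is $\operatorname{WMin}_KA(t,w)$, and (H3) follows.

Now fix $w\in W$ and put $\omega_h(s)=h^{-m}\omega(h^ms)$. For $s>0$ this equals $\frac12s\sin^2(\log s+m\log h)$. We have
$$F_h(w)=A_0(1,w)+\{sz_0+\omega_h(s)e:0\le s\le h^{-m}\}.\tag{5.3}$$
By (5.2), the lower boundary of $A_0(1,w)$ is the curve of $-n(w)+\eta$, where $\eta\ge0$ vanishes exactly on $J(w)$. Thus $S_h(w)$ is the curve of a function $-n(w)+\eta_h$ on $[0,1+h^{-m}]$. For $0\le\zeta\le h^{-m}$,
$$\eta_h(\zeta)=\min\{\eta(a)+\omega_h(\zeta-a):0\le a\le\min(1,\zeta)\}.$$

For fixed $\zeta$, this expression is a nonnegative periodic function of $\log h$. It takes the value $0$, as the choice $a=0$ shows. If $\zeta\in J(w)$, it vanishes identically, by the choice $a=\zeta$. If $\zeta\notin J(w)$, it vanishes only when
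$$\log(\zeta-a)+m\log h\in\pi\mathbb Z\quad\text{for some }a\in J(w)\text{ with }a<\zeta.$$
Since $J(w)$ is countable, this happens for only countably many $h$. Hence $\eta_h(\zeta)$ has a limit as $h\to0^+$ exactly when $\zeta\in J(w)$. By (5.1), $D^{b(m)}S$ has the form (4.6) with $\chi(w,a)=-n(w)$.

It remains to check (H1) and (H4). The first follows from Remark 3.2, since $\ell\ge-n(w)$ on $F_h(w)$. For the second, let $w$ range over a bounded set, and choose $R$ such that $|\ell|\le R$ on the corresponding sets $A_0(1,w)$. By (5.3), every point of $F_h(w)$ has the form $\zeta z_0+re$ with
$$\zeta\ge0,\qquad|r-\omega_h(\zeta)|\le R+1.$$
The functions $\omega_h$ are $1$-Lipschitz, and $\omega_h(\zeta)$ takes both values $0$ and $\zeta/2$ for arbitrarily small $h$. So every point $\zeta z_0+re$ of $D^{b(m)}F(w)$ satisfies $|r|\le R+1$ and $0\le\zeta\le4(R+1)$. Remark 3.2 now gives (H4). □

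It is known that the inner and outer second-order tangent sets of a convex set can differ [14, Section 3.2]. The next construction confines an oscillation of this kind to the complement of a prescribed closed set.

**Theorem 5.2.** *Suppose that $(u_i,v_i)=(0,0)$ for $2\le i\le m-1$, which is no restriction when $m=2$. Then there is a map $F$ with nonempty compact convex values such that $\operatorname{Graph}(F+\widetilde K)$ is convex,* (H1)–(H4) *hold, all values of $D^{b(m)}S$ are nonempty, and $N(D^{b(m)}S)=E$.*

*Proof.* For $\xi=(w,a)\in W\times\mathbb R$, put $|\xi|^2=|w|^2+a^2$. The function
$$q_0(t,\xi)=\sqrt{t^{2m}+|\xi|^2}$$
is convex, being the Euclidean norm of $(|t|^m,\xi)$. It is strictly convex on $\{t>0\}$. Indeed, on a segment along which $t$ varies this follows from the strict convexity of $t^m$, and for fixed $t>0$ the function is strictly convex in $\xi$.

Consider the closed set
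$$\Gamma=\{t\le0\}\ \cup\ \{t\in2^{\mathbb Z}\}\ \cup\ \{t>0,\ t^{-m}\xi\in\operatorname{Graph}(J)\}.$$
Let $q$ be the supremum of all affine functions that are at most $q_0$ on $\Gamma$. It has the following properties.

1. We have $q\ge q_0$, with equality on $\Gamma$. Since $\operatorname{conv}\Gamma$ is the whole space, $q$ is a finite convex function. It is therefore locally Lipschitz.
2. The function $q$ is $1$-Lipschitz in $\xi$, because each of the affine functions is at most $|\xi|$ on $\{t=0\}$.
3. We have $q(2t,2^m\xi)=2^mq(t,\xi)$, because this dilation preserves $\Gamma$ and multiplies $q_0$ by $2^m$.
4. We have $q>q_0$ outside $\Gamma$. To see this, take a closed ball disjoint from $\Gamma$, and let $l$ be the tangent affine function of $q_0$ at its center. By strict convexity, $q_0-l\ge\varepsilon$ on the boundary of the ball for some $\varepsilon>0$. By convexity, the same holds outside the ball. Hence $q\ge l+\varepsilon$.

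Choose $\mu>0$ with $\pm z_0+\mu e\in\widetilde K$, and define the convex function
$$\widehat q(t,w,a)=q(t,w,a)+(\mu+1)\max\{|t|^m,|a|\}.$$
Let $\Sigma(t,w)$ be the curve of $\widehat q(t,w,\cdot)$ on $[-|t|^m,|t|^m]$, where this function is $1$-Lipschitz. Put $A(t,w)=\operatorname{conv}\Sigma(t,w)$. Both maps are locally Lipschitz, and $A(0,0)=\{0\}$. Since $\alpha$ and $\beta$ are affine, (3.1) defines $F$ on all of $U$.

The map
$$\widehat A(t,w)=\{az_0+re:a\in\mathbb R,\ r\ge\widehat q(t,w,a)\}$$
has a convex graph. If $|a|>|t|^m$ and $a'=|t|^m\operatorname{sgn}a$, then property 2 gives
$$\widehat q(t,w,a)-\widehat q(t,w,a')\ge\mu|a-a'|.$$
By the choice of $\mu$, it follows that
$$\Sigma\subseteq A\subseteq\widehat A\subseteq\Sigma+\widetilde K.$$
Thus $A+\widetilde K=\widehat A+\widetilde K$ has a convex graph, and so does $F+\widetilde K$. Lemma 2.4(i) gives $\operatorname{WMin}_KA=\Sigma$, and (H3) follows.

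Put $q_h(\xi)=h^{-m}q(h,h^m\xi)$ for $h>0$. Then $S_h(w)$ is the curve of $q_h(w,\cdot)+\mu+1$ on $[-1,1]$, and $F_h(w)$ is its convex hull. By property 3, $q_{2h}=q_h$. Hence the sets $F_h(w)$ are bounded uniformly for $h>0$ and bounded $w$. Remark 3.2 gives (H1) and (H4).

By properties 1 and 4, $q_h(\xi)\ge\sqrt{1+|\xi|^2}$, with equality exactly when $h\in2^{\mathbb Z}$ or $\xi\in\operatorname{Graph}(J)$. Being periodic in $\log h$, the quantity $q_h(\xi)$ therefore has a limit as $h\to0^+$ exactly when $\xi\in\operatorname{Graph}(J)$. By (5.1), $D^{b(m)}S$ has the form (4.6) with
$$\chi(w,a)=\mu+1+\sqrt{1+|w|^2+a^2}.$$
This completes the proof. □

**Remark 5.3.** Theorem 5.2 has no first-order analogue. The proofs of Proposition 3.1(i)–(ii), Lemmas 4.1 and 4.2, and Theorem 4.7(i)–(ii) remain valid for $m=1$. If $F$ satisfies (H2) and (H3), then so does $F+\widetilde K$, with the same weak perturbation map near $\bar x$. If $F+\widetilde K$ also has a convex graph, its first-order adjacent and contingent derivatives agree (see [10]). The first-order adjacent derivative of $S$ is then Lipschitz. In contrast, when $\dim U\ge2$, the second-order adjacent derivative of such a problem can fail to be l.s.c. almost everywhere.
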